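\documentclass[oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\let\epsilon\varepsilon
\let\emptyset\varnothing
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bigO}{\mathcal O}
\DeclareMathOperator{\lf}{lf}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}

\title{The Price of Ex-Post Group Fairness in Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lottery over the solutions of a combinatorial problem can be fair to every individual, while each of its outcomes leaves some group empty-handed.
For independent sets in an arbitrary graph, we determine how closely disjoint groups can be guaranteed their expected shares in every outcome.
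Up to a universal constant factor, the answer is the largest number~$\lambda$ of leaves in a spanning tree of a connected induced bipartite subgraph.
It depends neither on the number of groups nor on their sizes.
Moreover, every individual can keep a fraction $1-\epsilon$ of its selection probability while every group stays within $\bigO(\lambda/\epsilon)$ of its share, and this trade-off is optimal.
As a consequence, we characterize the hereditary graph classes, closed under disjoint union, in which every vertex partition is represented fairly up to an additive constant.
For matchings in general graphs, and for independent sets in claw-free graphs, every group can be guaranteed its share, rounded down, minus two.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}
A lottery is the usual remedy when no single solution of an optimization problem treats everyone equally.
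It is a remedy on average only: in the end one solution is drawn, and that is the solution people have to live with.
Consider a radio network that is shared by several providers.
In each time slot, the operator draws a set of transmitters that do not interfere, in such a way that all transmitters are equally likely to be drawn.
A provider with a thousand transmitters may then expect, say, three hundred of them to be active.
Nothing in this promise excludes a slot in which all thousand are silent.
The provider would rather have its three hundred in every slot, and so would each of its competitors.

Hojny, Spieksma, and Wessel~\cite{HSW} model both concerns in one framework.
Individual fairness is required \emph{ex ante}, as a condition on selection probabilities.
Group fairness is required \emph{ex post}, by discarding all solutions that violate a quota on one of several disjoint groups.
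For matchings with a constant number of groups of vertices, they compute the best remaining lottery in polynomial time.
For groups of edges, they observe that two groups already lead to the \textsc{Exact-Matching} problem.

Their framework raises questions that come before any computation.
Which quotas leave any solution at all?
How much individual fairness survives when the other solutions are discarded?
And which property of the graph decides this?
We show that one parameter governs all three questions.
The \emph{leaf number} $\lambda(G)$ of a graph~$G$ is the largest number of neighbors that a connected vertex set has within an induced bipartite subgraph of~$G$.
Our results hold for any number of disjoint groups.
\begin{itemize}
    \item For independent sets in any graph~$G$, all groups can be guaranteed their expected shares up to an additive error of $8\lambda(G)+9$, at no cost to vertices outside the groups. In every graph, a single group can force an error of $\lambda(G)/2$ (Theorem~\ref{thm:graphs}).
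    \item Every individual can keep a fraction $1-\epsilon$ of its selection probability, while all groups stay within $\bigO(\lambda/\epsilon)$ of their shares in every outcome. This order of magnitude is optimal (Theorems~\ref{thm:individual} and~\ref{thm:tradeoff}).
    \item A hereditary class that is closed under disjoint union admits fair representation up to an additive constant if and only if its leaf number is bounded. If one connected induced subgraph is forbidden, the claw is the exact boundary (Theorem~\ref{thm:classes} and Corollary~\ref{cor:claw}).
    \item For matchings and $b$-matchings in general graphs, and for independent sets in claw-free graphs, every group can be given its share, rounded down, minus two. This is within one of the best possible bound (Corollary~\ref{cor:matching}).
    \item When the number of groups and the leaf number are constant, the lotteries can be computed in polynomial time (Theorem~\ref{thm:complexity}).
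\end{itemize}

The rest of this section fixes notation and describes the problems we consider, and Section~\ref{sec:related} reviews related work.
Section~\ref{sec:framework} sets up the framework for general independence systems.
Section~\ref{sec:bipartite} contains the main argument, which concerns bipartite graphs.
In Section~\ref{sec:systems}, we transfer it to independence systems and apply it to matchings.
Section~\ref{sec:lower} proves the lower bounds and the characterization, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation and Terminology}
Graphs are finite and simple.
For a vertex set~$S$, we write $N(S)$ for the set of vertices outside~$S$ that have a neighbor in~$S$.
We call~$S$ \emph{connected} if it is nonempty and induces a connected subgraph, and we say that~$S$ \emph{covers} the edges that have an endpoint in it.
The set of edges at a vertex~$v$ is $\delta(v)$.
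The \emph{claw} is the star $K_{1,3}$.
A graph is \emph{$F$-free} if it has no induced copy of~$F$, and a class of graphs is \emph{hereditary} if it is closed under taking induced subgraphs.

We identify sets with their incidence vectors, and write $w(S) \coloneqq \sum_{v \in S} w_v$ and $t^+ \coloneqq \max\{t,0\}$.
For a graph~$H$, let
\[
    \lf(H) \coloneqq \max\{|N(S)| : S \text{ is a connected vertex set of } H\}.
\]
If~$H$ is connected and has at least three vertices, this is the largest number of leaves of a spanning tree.
The parameter does not increase under taking subgraphs, and its value on a disjoint union is the maximum over the parts.
Furthermore, $\lf(H) \le 2$ holds exactly when~$H$ has maximum degree at most two.
The leaf number $\lambda(G)$ is the maximum of $\lf(H)$ over all induced bipartite subgraphs~$H$ of~$G$.

\subsection{Problems and Applications}
We study two of the problems of~\cite{HSW}, now with groups.

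In \emph{fair independent set}, the individuals are the vertices of a conflict graph~$G$, and the solutions are its independent sets.
The radio network above is an instance, with one group for each provider.
The largest probability with which all vertices can be selected equally is $p_U = 1/\chi_f(G)$, where $\chi_f$ is the fractional chromatic number.

In \emph{fair matching for edges}, the individuals are the edges of a graph, and the solutions are its matchings.
One may think of links between devices that can each serve one link at a time, where a group consists of the links of one customer.
Here $p_U = 1/\chi'_f(G)$, where $\chi'_f$ is the fractional chromatic index.
If device~$v$ can serve~$b_v$ links, the solutions are the \emph{$b$-matchings}: the edge sets that contain at most~$b_v$ edges at every vertex~$v$.

\section{Related Work} \label{sec:related}
The ex-post implementation of lotteries is well understood when the constraints form two laminar families (Budish et al.~\cite{BCKM}).
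In a bipartite matching, the degree constraints already use both families, so that arbitrary groups of edges are not covered.
Akbarpour and Nikzad~\cite{AN} admit further constraints with a probabilistic error.
For matchings in general graphs, Chekuri et al.~\cite{CVZ} scale the selection probabilities by $1-\epsilon$ and obtain concentration bounds.
In these two works, the error of a group grows with its share.
Ex-ante individual fairness and ex-post group fairness have also been combined for assignments of items to platforms (Panda et al.~\cite{PLN}) and for rankings (Gorantla et al.~\cite{GMDL}).

In combinatorics, the existence of a single group-fair solution is studied under the name \emph{fair representation}.
Aharoni et al.~\cite{AAB} ask for which graphs every vertex partition has an independent set with at least $\floor{|G_i|/\chi(G)}-1$ vertices from each part~$G_i$.
They prove this for paths and cycles; see Alishahi and Meunier~\cite{AM} for a strengthening and Haviv~\cite{Haviv} for the complexity.
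The analogous statement is conjectured for matchings in $K_{n,n}$ in~\cite{AAB}, and for the intersection of two matroids in~\cite{ABKZ}.
We do not address these conjectures with their exact constant.
Instead, we answer the question for graph classes when any additive constant is allowed.

In optimization, groups appear as budgets.
Berger et al.~\cite{BBGS} treat matchings with one budget, and Aprile and Di Summa~\cite{AD} treat two color constraints.
With~$k$ budgets, Grandoni et al.~\cite{GRSZ} lose $\bigO(k^2)$ edges.
Closest to our work is that of Balasubramanian et al.~\cite{BKV}.
They round bipartite $b$-matchings and matroid intersections in polynomial time, losing $\bigO(\log n)$ per group on a ground set of size~$n$, and they report recent bounds of order~$k$ for the same two settings.
For a scheduling problem, they also show that the linear relaxation distinguishes error zero from error at least three.
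They ask whether the logarithm is inherent to the relaxation, and whether one can go beyond bipartite graphs.
Corollary~\ref{cor:matching} gives a constant loss for $b$-matchings in all graphs.
In contrast to their result, it comes with a polynomial-time algorithm only for a constant number of groups.

Our proofs use several known ideas.
Repeated halving with geometrically decreasing errors goes back to Lov\'asz et al.~\cite{LSV} and to Stromquist and Woodall~\cite{SW}.
Its use on even cycles, and the idea of treating many pairs in one step, appear in~\cite{BKV}.
Lemma~\ref{lem:cycles} is a form of the gasoline lemma, as applied in~\cite{BBGS}.
Attaching solutions to the vertices of a triangulation is in the spirit of Aharoni and Haxell~\cite{AH}, and a count that forces exactly one cut per group occurs in~\cite{AM}.
The ingredients that we believe to be new are the superposition of sweeps in Theorem~\ref{thm:bipartite}, the sweeps of Lemma~\ref{lem:leaves}, and the role of the leaf number.

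\section{A Framework for Ex-Post Fairness} \label{sec:framework}
An \emph{independence system} $(A,M)$ consists of a finite ground set~$A$ and a nonempty family~$M$ of \emph{solutions} that is closed under taking subsets.
A \emph{lottery} is a probability distribution $(x_m)_{m \in M}$.
Its \emph{outcomes} are the solutions of positive probability, and its \emph{selection probabilities} are $p_a \coloneqq \sum_{m \ni a} x_m$.
Throughout, the \emph{groups} $G_1,\dots,G_k$ are pairwise disjoint subsets of~$A$, which need not cover~$A$.
The \emph{share} of~$G_i$ is $p(G_i)$, the expected number of its members in an outcome.

The \emph{shortfall} $\sigma(A,M)$ is the infimum of all $C \ge 0$ with the following property.
For every lottery and every choice of groups, there is a second lottery such that
\begin{itemize}
    \item every outcome~$m$ satisfies $|m \cap G_i| \ge p(G_i) - C$ for all~$i$, and
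    \item every element~$a$ outside the groups is still selected with probability~$p_a$.
\end{itemize}
The second condition prevents us from serving the groups at the expense of everybody else.

To bound the shortfall, we describe how two solutions can be mixed.
An \emph{exchange graph} for $m,m' \in M$ is a bipartite graph~$H$ with sides $m \setminus m'$ and $m' \setminus m$ such that $(m \cap m') \cup S \in M$ for every independent set~$S$ of~$H$; compare the exchange systems of Feldman et al.~\cite{FNSW}.
We say that $(A,M)$ has \emph{leaf number at most~$\lambda$} if every two solutions have an exchange graph with $\lf(H) \le \lambda$.
For an integer $\lambda \ge 0$, we put
\[
    \kappa \coloneqq \begin{cases} 1, & \text{if } \lambda \le 2,\\ 4\lambda+4, & \text{otherwise.}\end{cases}
\]

\begin{example}
    For independent sets in~$G$, the subgraph induced by the symmetric difference of~$m$ and~$m'$ is an exchange graph.
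    Thus the leaf number is at most $\lambda(G)$.
    If~$G$ is claw-free, its induced bipartite subgraphs have maximum degree at most two, so $\lambda(G) \le 2$.

    For two $b$-matchings $m,m'$, form at each vertex as many disjoint pairs as possible, each consisting of an edge of $m \setminus m'$ and an edge of $m' \setminus m$, and declare paired edges adjacent.
    An independent set uses at most one edge of each pair.
    Together with $m \cap m'$, it therefore has no more edges at a vertex than one of~$m$ and~$m'$ has.
    This exchange graph has maximum degree at most two, so matchings and $b$-matchings have leaf number at most two.
\end{example}

Lotteries will be obtained from single solutions by duality.

\begin{lemma} \label{lem:minimax}
    Let $M' \subseteq M$, let $q \in \reals^A$, and let $K \subseteq \reals^A$ be a polyhedral cone.
    Suppose that for every $c \in K$ some $m \in M'$ satisfies $c(m) \ge c^\top q$.
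    Then some lottery with outcomes in~$M'$ has selection probabilities~$p'$ with $c^\top p' \ge c^\top q$ for all $c \in K$.
\end{lemma}
\begin{proof}
    Apply the minimax theorem to $c^\top(p'-q)$, where~$c$ ranges over $K \cap [-1,1]^A$ and~$p'$ over the convex hull of~$M'$.
\end{proof}

\section{Group Fairness in Bipartite Graphs} \label{sec:bipartite}
In this section, $H$ is a bipartite graph with sides~$X$ and~$Y$ and vertex set $V = X \cup Y$.
Our plan is to put a price on every group.
For given prices, we walk to a most valuable independent set, changing one vertex at a time, so that the temporary loss is always proportional to the value of the vertex being changed.
We then superimpose several such walks, and use a fixed-point argument to make each group pay for at most one of them.

\subsection{Sweeps}
For $y,y' \in [0,1]^V$, let $y \vee y'$ be the coordinatewise maximum on~$X$ and the coordinatewise minimum on~$Y$.
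Define $y \wedge y'$ with maximum and minimum interchanged, and write $y \preceq y'$ if $y \vee y' = y'$.
The set~$Y$ is the least element of this order.
If~$S$ and~$S'$ are independent sets, then so are $S \vee S'$ and $S \wedge S'$.

For $w \in \reals^V$, the \emph{regret} of an independent set~$S$ is
\[
    \rho_w(S) \coloneqq \max\{w(R) - w(S) : R \text{ independent},\ R \preceq S\}.
\]
Since $w(S \vee S') + w(S \wedge S') = w(S) + w(S')$ and $S \wedge S' \preceq S$, all independent sets $S,S'$ satisfy
\begin{equation} \label{eq:join}
    w(S' \vee S) \ge w(S') - \rho_w(S).
\end{equation}

A \emph{$\kappa$-sweep} for~$w$ is a finite sequence of subsets of~$V$ with the following properties.
It starts at~$Y$ and ends at an independent set of maximum weight.
Any two consecutive sets are, in some order, of the form~$S$ and $S \cup \{v\}$ with $v \notin S$, where~$S$ is independent and
\[
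    \rho_w(S) \le \kappa\, w_v^+.
\]
The larger set $S \cup \{v\}$ need not be independent.

When constructing a sweep, we may assume that \emph{all weights are positive and~$X$ is an independent set of maximum weight}, at the cost of passing to an induced subgraph.
To see this, let~$S^*$ be a maximum-weight independent set all of whose vertices have positive weight, and let $Y_0 \coloneqq \{v \in Y : w_v \le 0\}$.
First remove the vertices of~$Y_0$ from~$Y$ one by one; the resulting sets have regret zero.
Let~$H'$ be induced by $X \cap S^*$ and $Y \setminus (Y_0 \cup S^*)$.
For every independent set~$S'$ of~$H'$, the set $S = S' \cup (Y \cap S^*)$ is independent in~$H$.
In particular, $X \cap S^*$ has maximum weight in~$H'$.
Every independent $R \preceq S$ consists of $Y \cap S^*$, a subset of~$Y_0$, and an independent set $R' \preceq S'$ of~$H'$.
Hence the regret of~$S$ in~$H$ is at most that of~$S'$ in~$H'$, and a sweep in~$H'$ completes the sweep in~$H$.

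Under this assumption, the regret has a simple bound.
For $R \subseteq Y$, the set $(X \setminus N(R)) \cup R$ is independent, so $w(R) \le w(N(R))$.
By the max-flow min-cut theorem, there is a nonnegative vector~$z$ on the edges with $z(\delta(v)) = w_v$ for $v \in Y$ and $z(\delta(v)) \le w_v$ for $v \in X$.
We claim that every independent set~$S$ satisfies
\begin{equation} \label{eq:uncovered}
    \rho_w(S) \le z\bigl(\{e : e \text{ is not covered by } S\}\bigr).
\end{equation}
Let $R \preceq S$ be independent, so that $R \setminus S \subseteq Y$ and $S \setminus R \subseteq X$.
An edge at $R \setminus S$ has its other endpoint outside~$R$.
It thus ends in $S \setminus R$ or is not covered by~$S$.
Summing~$z$ over these edges bounds $w(R \setminus S) - w(S \setminus R)$ by the right-hand side of~\eqref{eq:uncovered}.

\begin{lemma} \label{lem:cycles}
    If $\lf(H) \le 2$, then~$H$ has a $1$-sweep for every $w \in \reals^V$.
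\end{lemma}
\begin{proof}
    We make the assumption above, and change the components from their $Y$-side to their $X$-side, one component after another.
    All edges outside the current component are covered.

    Let the current component be a path $v_1,\dots,v_n$.
    We change the vertices in this order, removing those in~$Y$ and adding those in~$X$.
    Within the component, the smaller set of the $j$-th step is
    \[
        S_j = (X \cap \{v_1,\dots,v_{j-1}\}) \cup (Y \cap \{v_{j+1},\dots,v_n\}).
    \]
    It is independent and covers all edges outside $\delta(v_j)$.
    By~\eqref{eq:uncovered}, the regret is at most $z(\delta(v_j)) \le w_{v_j}$.

    If the component is a cycle, label it $v_1,\dots,v_n$ so that $v_nv_1$ is an edge of minimum $z$-value, with $v_1 \in Y$ and $v_n \in X$, and proceed in the same way.
    The set~$S_j$ contains neither~$v_1$ nor~$v_n$, so it is still independent.
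    For $j \in \{1,n\}$, all uncovered edges lie in $\delta(v_j)$.
    For $1<j<n$, the edge $v_nv_1$ is uncovered as well, but~$S_j$ contains one of $v_{j-1}$ and $v_{j+1}$.
    It therefore covers an edge of $\delta(v_j)$, whose $z$-value is at least that of $v_nv_1$.
    In both cases the regret is at most $z(\delta(v_j)) \le w_{v_j}$.
\end{proof}

In a graph that branches, a sweep has several fronts, and an expensive front must not wait while a cheap one advances.
We avoid this by treating the weights scale by scale.

\begin{lemma} \label{lem:leaves}
    If $\lf(H) \le \lambda$, then~$H$ has a $(4\lambda+4)$-sweep for every $w \in \reals^V$.
\end{lemma}
\begin{proof}
    We again assume that the weights are positive and that~$X$ has maximum weight.
    Every vertex starts as \emph{old}, is later made \emph{open}, and is finally made \emph{new}.
    The current set consists of the old vertices of~$Y$ and the new vertices of~$X$, so it moves from~$Y$ to~$X$.
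    We never let an old vertex be adjacent to a new one.
    Then the current set is independent and covers every edge without an open endpoint.
    By~\eqref{eq:uncovered}, its regret is at most the total weight of the open vertices.

    The current set changes when a vertex of~$Y$ becomes open or a vertex of~$X$ becomes new.
    The smaller set of such a step is the one in which that vertex is open.
    It thus suffices to achieve the following.
    \begin{enumerate}[label=($*$)]
        \item Right after a vertex~$v$ becomes open, and right before it becomes new, the open vertices have total weight at most $(4\lambda+4)w_v$.
    \end{enumerate}

    We use a recursive procedure.
    Its input is a connected set~$U$ of old vertices such that all of $N(U)$ is open.
    It makes all of~$U$ new and changes nothing else.
    We call it on the components of~$H$ in turn.

    The \emph{rank} of a vertex~$v$ is $\floor{\log_2 w_v}$, and the rank of a call is the least rank in~$U$.
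    The vertices of~$U$ with that rank are \emph{light}, and the components formed by the other vertices of~$U$ are \emph{heavy}.
    Let $U_0 \coloneqq \emptyset$, and let~$v_1$ be any light vertex.
    Obtain~$U_j$ from~$U_{j-1}$ by adding~$v_j$ and all heavy components adjacent to~$v_j$.
    Then $N(U_j) \cap U$ consists of light vertices.
    As long as $U_j \ne U$, this set is nonempty, and we choose $v_{j+1}$ in it.
    Thus every~$U_j$ with $j \ge 1$ is connected.
    Stage~$j$ of the procedure has three steps.
    \begin{enumerate}
        \item Open, one at a time, the old vertices in $\{v_j\} \cup (N(U_j) \cap U)$.
        \item Call the procedure on each heavy component in $U_j \setminus U_{j-1}$.
        \item Make~$v_j$ new.
    \end{enumerate}
    After stage~$j$, the set~$U_j$ is new, $N(U_j)$ is open, and the rest of~$U$ is old.
    The calls in step~(2) are legitimate.
    Indeed, such a component is old and is adjacent to none of $v_1,\dots,v_{j-1}$, so its neighbors lie in $\{v_j\} \cup N(U_j)$ and are open.
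    In step~(3), every neighbor of~$v_j$ is new or open, as required.

    During stage~$j$, the open light vertices lie in $\{v_j\} \cup N(U_j)$, so there are at most $\lambda+1$ of them.
    Suppose that a call of rank~$r$ changes a vertex~$v$ in step~(1) or~(3).
    Then~$v$ has rank~$r$.
    Every open vertex is a light vertex of this call or of one of its ancestors, and the ancestors have distinct ranks below~$r$.
    The open vertices therefore have total weight at most
    \[
        (\lambda+1)\sum_{r' \le r} 2^{r'+1} = (4\lambda+4)2^r \le (4\lambda+4)w_v. \qedhere
    \]
\end{proof}

\subsection{Superimposing Sweeps}
We now turn sweeps into group-fair independent sets.
It takes no extra effort to let the members of a group count with different \emph{sizes} $s_v \in [0,1]$.
For a vector~$y$, we write $s_i(y) \coloneqq \sum_{v \in G_i} s_v y_v$.

\begin{theorem} \label{thm:bipartite}
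    Let~$H$ be bipartite with $\lf(H) \le \lambda$, and let~$p$ be the selection probabilities of a lottery over its independent sets.
    Let $G_1,\dots,G_k \subseteq V$ be groups, let $s \in [0,1]^V$, and let $c \in \reals^V$ be nonpositive on all groups.
    Then~$H$ has an independent set~$S$ with
    \[
        c(S) \ge c^\top p \qquad\text{and}\qquad s_i(S) > s_i(p) - \kappa - 1 \quad\text{for all } i.
    \]
    If all sizes equal one, then~$S$ can be chosen with $|S \cap G_i| = (\floor{p(G_i)} - \kappa)^+$ for all~$i$.
\end{theorem}
\begin{proof}
    For unit sizes, the strict inequality says that $|S \cap G_i| \ge \floor{p(G_i)} - \kappa$.
    Removing surplus members of a group does not decrease $c(S)$, so the last statement follows from the first.

    Choose $\tau_i > s_i(p) - \kappa$ so close to $s_i(p)-\kappa$ that every set $R \subseteq V$ satisfies
    \begin{equation} \label{eq:tau}
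        s_i(R) \le \tau_i \quad\Longrightarrow\quad s_i(R) \le s_i(p) - \kappa.
    \end{equation}
    In particular, no set~$R$ has $s_i(R) = \tau_i$.
    Let $B \coloneqq \|c\|_1 + 2$ and $n \coloneqq |V|$.
    For prices $\pi \in [0,B]^k$, define $w^\pi_v \coloneqq c_v + \pi_i s_v$ for $v \in G_i$, and $w^\pi_v \coloneqq c_v$ outside the groups.

    \emph{A continuous choice.}
    Let $\xi > 0$ be so small that $\eta \coloneqq (k+1)(n+\kappa)\xi \le 1$.
    Triangulate $[0,B]^k$ by simplices of diameter at most~$\xi$ in the maximum norm.
    For every vertex~$\mu$ of the triangulation, Lemma~\ref{lem:cycles} or~\ref{lem:leaves} gives a $\kappa$-sweep for~$w^\mu$.
    Joining consecutive sets by line segments turns it into a continuous path $P_\mu \colon [0,1] \to [0,1]^V$ with $P_\mu(0) = Y$.
    Each point of this path has at most one fractional coordinate.
    Let $\beta_\mu(\pi)$ be the barycentric coordinate of~$\pi$ at~$\mu$, and define
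    \[
        t_\mu(\pi) \coloneqq \frac{\beta_\mu(\pi)}{\max_{\nu} \beta_\nu(\pi)},
        \qquad
        y(\pi) \coloneqq \bigvee_\mu P_\mu(t_\mu(\pi)).
    \]
    The map~$y$ is continuous, and terms with $\beta_\mu(\pi) = 0$ have no effect on it.

    Consider the map that sends~$\pi$ to the point of $[0,B]^k$ nearest to the vector with coordinates $\pi_i + \tau_i - s_i(y(\pi))$.
    By Brouwer's theorem, it has a fixed point~$\pi$.
    With $y \coloneqq y(\pi)$, we have
    \begin{equation} \label{eq:fixed}
        s_i(y) \ge \tau_i \ \text{ if } \pi_i < B,
        \qquad
        s_i(y) \le \tau_i \ \text{ if } \pi_i > 0.
    \end{equation}

    \emph{Counting fractional coordinates.}
    Let $D \coloneqq \{i : 0 < \pi_i < B\}$ and $d \coloneqq |D|$.
    For $i \in D$ we have $s_i(y) = \tau_i$, so~$y$ has a fractional coordinate in~$G_i$.
    As the groups are disjoint, $y$ has at least~$d$ fractional coordinates.

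    On the other hand, $\pi$ lies in a $d$-dimensional face of the cube, and so does the smallest simplex containing~$\pi$.
    Hence at most $d+1$ vertices~$\mu$ have $t_\mu(\pi) > 0$.
    One of them, say~$\mu_0$, has $t_{\mu_0}(\pi) = 1$, and its term is an independent set~$S_0$ of maximum $w^{\mu_0}$-weight.
    A coordinate of~$y$ can be fractional only if it is fractional in one of the other terms.
    It follows that there are exactly~$d$ other terms, that each has one fractional coordinate, and that these coordinates lie in distinct groups~$G_i$ with $i \in D$.
    Moreover, $y$ has no further fractional coordinates.

    For $i \in D$, let~$\mu_i$ be the vertex whose term has its fractional coordinate~$v_i$ in~$G_i$, and let~$S_i$ be this term rounded down.
    Then~$S_i$ is the smaller set of a step of the sweep for~$w^{\mu_i}$.
    So~$S_i$ is independent, and, since $c_{v_i} \le 0$ and $s_{v_i} \le 1$,
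    \[
        \rho_{w^{\mu_i}}(S_i) \le \kappa\,(w^{\mu_i}_{v_i})^+ \le \kappa(\pi_i + \xi).
    \]
    Rounding down commutes with maxima and minima.
    Therefore
    \[
        S \coloneqq \floor{y} = S_0 \vee \bigvee_{i \in D} S_i
    \]
    is an independent set.

    \emph{Paying for the sweeps.}
    Let $w \coloneqq w^\pi$.
    It differs from~$w^{\mu_0}$ and from each~$w^{\mu_i}$ by at most~$\xi$ in every coordinate.
    Thus $w(S_0) \ge w^\top p - n\xi$ and $\rho_w(S_i) \le \kappa\pi_i + (n+\kappa)\xi$.
    Repeated use of~\eqref{eq:join} gives
    \[
        w(S) \ge w^\top p - \kappa \sum_{i \in D} \pi_i - \eta.
    \]
    If $\pi_i > 0$, then $s_i(S) \le s_i(y) \le \tau_i$ by~\eqref{eq:fixed}, and so $s_i(p) - s_i(S) \ge \kappa$ by~\eqref{eq:tau}.
    Substituting the definition of~$w$, we obtain
    \[
        c(S) - c^\top p + \eta
        \ge \sum_{i=1}^k \pi_i \bigl(s_i(p) - s_i(S)\bigr) - \kappa \sum_{i \in D} \pi_i
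        \ge \kappa B \cdot |\{i : \pi_i = B\}|.
    \]
    The left-hand side is at most $\|c\|_1 + 1 < B$.
    Hence no price equals~$B$, and $c(S) \ge c^\top p - \eta$.
    Now~\eqref{eq:fixed} gives $s_i(y) \ge \tau_i$ for all~$i$.
    Every group contains at most one fractional coordinate of~$y$, so
    \[
        s_i(S) \ge \tau_i - 1 > s_i(p) - \kappa - 1.
    \]
    Finally, let~$\xi$ tend to zero.
    Some set~$S$ occurs for arbitrarily small~$\xi$, and it satisfies $c(S) \ge c^\top p$.
\end{proof}

\section{Group Fairness in Independence Systems} \label{sec:systems}
In this section, $(A,M)$ is an independence system with leaf number at most~$\lambda$.
We are given groups $G_1,\dots,G_k$ and a lottery~$x$ with selection probabilities~$p$.
Let $x_{\min}$ be the least probability of an outcome of~$x$.

The \emph{stack} of a list of pairs of solutions $(m_1,m_1'),\dots,(m_n,m_n')$ is the disjoint union of their exchange graphs, each chosen with $\lf \le \lambda$.
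It is a bipartite graph~$H$ with $\lf(H) \le \lambda$.
Each of its vertices is a copy of an element of~$A$, and inherits the group, size, and $c$-value of that element.
An independent set~$S$ of the stack yields a list of~$n$ solutions: the $j$-th one consists of $m_j \cap m_j'$ and the part of~$S$ in the $j$-th exchange graph.
The point of stacking is that a group suffers the error of Theorem~\ref{thm:bipartite} once for the whole list.

\subsection{Exact Quotas}
Our first result fixes the number of members of every group in every outcome.

\begin{theorem} \label{thm:quotas}
    There is a lottery in which every outcome~$m$ satisfies
    \[
        |m \cap G_i| = \bigl(\floor{p(G_i)} - 2\kappa\bigr)^+ \qquad\text{for all } i,
    \]
    and whose selection probabilities~$p'$ satisfy $p' \le p$, with equality outside the groups.
    In particular, $\sigma(A,M) \le 2\kappa+1$.
    For arbitrary sizes $s \in [0,1]^A$, the same holds with the displayed condition replaced by $s_i(m) > s_i(p) - 2\kappa - 2$.
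\end{theorem}
\begin{proof}
    Let~$K$ be the cone of vectors that are nonpositive on all groups.
    By Lemma~\ref{lem:minimax} with $q = p$, it suffices to find, for each $c \in K$, a solution~$m$ that meets the condition on the groups and has $c(m) \ge c^\top p$.

    Let $N \ge 1/x_{\min}$ be a power of two.
    Divide $[0,N]$ into intervals of lengths $Nx_m \ge 1$, one for each outcome~$m$ of~$x$.
    Each unit interval $[j-1,j]$ shares a positive length with at most two of them.
    Hence
    \[
        Np = \sum_{j=1}^N \bigl(\theta_j m_j + (1-\theta_j) m_j'\bigr)
    \]
    for suitable solutions $m_j,m_j'$ and numbers $\theta_j \in [0,1]$.
    In the stack of these pairs, consider a lottery that takes $m_j \setminus m_j'$ with probability~$\theta_j$, and $m_j' \setminus m_j$ otherwise.
    Apply Theorem~\ref{thm:bipartite} to it, and write $t_i \coloneqq \floor{p(G_i)}$.
    For $n = N$, we obtain a list of~$n$ solutions such that
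    \begin{enumerate}[label=(\roman*)]
        \item the average $c$-value of the solutions is at least $c^\top p$, and
        \item the solutions contain, in total, at least $nt_i - 2\kappa$ members of each group~$G_i$.
    \end{enumerate}

    Suppose that a list of~$2n$ solutions has these properties.
    Pair its entries arbitrarily, and apply Theorem~\ref{thm:bipartite} to the stack, with all selection probabilities equal to~$1/2$.
    The new list has~$n$ entries, and its average $c$-value is no smaller.
    It contains at least
    \[
        \floor{(2nt_i - 2\kappa)/2} - \kappa = nt_i - 2\kappa
    \]
    members of~$G_i$, so it again satisfies~(i) and~(ii).
    We end with a single solution, from which we remove the surplus members of each group.
    This does not decrease its $c$-value.

    With arbitrary sizes, the step that produces a list of length~$n$ lowers the average of~$s_i$ by less than $(\kappa+1)/n$.
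    The sum over $n = N, N/2, \dots, 1$ is less than $2\kappa+2$.
\end{proof}

\subsection{Combining Group Fairness with Individual Fairness}
In Theorem~\ref{thm:quotas}, the members of a group together lose less than $2\kappa+1$ in selection probability.
This loss may, however, fall entirely on a few of them.
To protect every individual, we exempt the most valuable members of each group in every halving step.

\begin{lemma} \label{lem:halving}
    Let $c \in \reals_+^A$, let $r \ge 2\kappa+1$ be an integer, and let~$f$ be the sum of a list of~$2n$ solutions.
    Then there is a list of~$n$ solutions whose sum~$f'$ satisfies
    \[
        c^\top f' \ge \Bigl(1 - \frac{2\kappa+1}{r}\Bigr) \frac{c^\top f}{2}
        \qquad\text{and}\qquad
        \Bigl|f'(G_i) - \frac{f(G_i)}{2}\Bigr| \le \frac{r+2\kappa+1}{2} \quad\text{for all } i.
    \]
\end{lemma}
\begin{proof}
    Pair the solutions arbitrarily, and let~$V$ be the vertex set of the stack.
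    Among the copies of members of~$G_i$ in~$V$, let~$T_i$ consist of~$r$ copies with the highest $c$-values, or of all copies if there are fewer.
    Let~$G_i'$ consist of the remaining copies, and let~$\gamma_i$ be the largest $c$-value in~$G_i'$, with $\gamma_i \coloneqq 0$ if~$G_i'$ is empty.
    Then $\gamma_i \le c(T_i)/r$.

    Apply Theorem~\ref{thm:bipartite} with unit sizes, selection probabilities~$1/2$, the groups~$G_i'$, and the objective obtained from~$c$ by subtracting~$\gamma_i$ on each~$G_i'$.
    The resulting set~$S$ satisfies
    \[
        0 \le \tfrac12|G_i'| - |S \cap G_i'| \le \kappa + \tfrac12
    \]
    and
    \[
        c(S) \ge \frac{c(V)}{2} - \sum_{i=1}^k \gamma_i \Bigl(\frac{|G_i'|}{2} - |S \cap G_i'|\Bigr)
        \ge \Bigl(1 - \frac{2\kappa+1}{r}\Bigr)\frac{c(V)}{2}.
    \]
    Also, $|S \cap T_i|$ differs from $|T_i|/2$ by at most~$r/2$.
    The elements common to both solutions of a pair contribute equally to~$f'$ and to~$f/2$, so both claims follow.
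\end{proof}

\begin{theorem} \label{thm:individual}
    For every $\epsilon \in (0,1)$, there is a lottery that selects each $a \in A$ with probability at least $(1-\epsilon)p_a$, and in which every outcome~$m$ satisfies
    \[
        \bigl|\,|m \cap G_i| - p(G_i)\bigr| \le 10(2\kappa+1)\ceil{1/\epsilon} \qquad\text{for all } i.
    \]
\end{theorem}
\begin{proof}
    Put $u \coloneqq (2\kappa+1)\ceil{1/\epsilon}$, and fix $c \in \reals_+^A$.
    By Lemma~\ref{lem:minimax} with $K = \reals_+^A$ and $q = (1-\epsilon)p$, it suffices to find a solution~$m$ with $c(m) \ge (1-\epsilon)c^\top p$ in which all groups are within~$10u$ of their shares.

    Choose~$h$ so large that $\zeta \coloneqq 2^{-h}/x_{\min}$ is at most $\epsilon/(h+1)$ and at most $1/|A|$.
    Form a list of~$2^h$ solutions by taking $\floor{2^h x_m}$ copies of each $m \in M$ and adding empty sets.
    Its average lies between $(1-\zeta)p$ and~$p$, so every group is within one of its share.

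    For $j = h-1,\dots,0$, pass from~$2^{j+1}$ to~$2^j$ solutions by Lemma~\ref{lem:halving}, with $r = u(j+1)(j+2)$.
    The final solution~$m$ satisfies
    \[
        c(m) \ge \Bigl(1 - \zeta - \sum_{j=0}^{h-1} \frac{\epsilon}{(j+1)(j+2)}\Bigr) c^\top p \ge (1-\epsilon)c^\top p,
    \]
    since the sum equals $\epsilon - \epsilon/(h+1)$.
    Each group deviates from its share by at most
    \[
        1 + \sum_{j \ge 0} \frac{u(j+1)(j+2) + 2\kappa+1}{2^{j+1}} = 8u + 2\kappa + 2 \le 10u. \qedhere
    \]
\end{proof}

In the language of~\cite{HSW}, Theorem~\ref{thm:individual} converts ex-ante group constraints into ex-post ones.
Suppose that a lottery has Rawlsian justice $p_R = \min_a p_a$, and that it meets some absolute constraints $\ell_i \le |m \cap G_i| \le u_i$ and relative constraints $|m \cap G_i| \le \alpha_{ij}|m \cap G_j|$ in expectation.
Let~$C$ be the bound of the theorem.
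Then a value of at least $(1-\epsilon)p_R$ is attainable with outcomes that violate each absolute constraint by at most~$C$, and each relative constraint by at most $(1+\alpha_{ij})C$.

\subsection{Computational Complexity}
Brouwer's theorem is needed only to know that certain independent sets exist.
With few groups, they can be found directly.

\begin{theorem} \label{thm:complexity}
    Let~$k$ and~$\lambda$ be constant, and suppose that exchange graphs with $\lf \le \lambda$ can be computed in polynomial time.
    Given the outcomes of~$x$ with their rational probabilities, and a rational~$\epsilon$, the lotteries of Theorem~\ref{thm:quotas} (for unit sizes) and Theorem~\ref{thm:individual} can be computed in polynomial time.
\end{theorem}
\begin{proof}
    Each use of Theorem~\ref{thm:bipartite} can be replaced by finding a most valuable independent set with a prescribed number of members in each group.
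    Order the vertices component by component, so that the initial segments of each component are connected.
    Every initial segment of the whole order then has at most~$\lambda$ neighbors.
    A dynamic program along this order records which of these neighbors are adjacent to a chosen vertex, and how many members of each group have been chosen.
    It has at most $2^\lambda(|V|+1)^k$ states per step.

    Both proofs use polynomially many halving steps.
    We store the lists with multiplicities, and pair equal solutions whenever possible; such pairs add nothing to the stack.
    Let~$x$ have~$t$ outcomes, and call a list entry \emph{foreign} if it is not one of them.
    The first stack in Theorem~\ref{thm:quotas} has fewer than~$t$ unequal pairs, so in both proofs the first list has at most~$t$ foreign entries.
    If a list has at most~$t$ foreign entries, then at most~$2t$ entries lie in unequal pairs, and the next list again has at most~$t$ foreign entries.
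    Thus every stack has at most $t|A|$ vertices.
    For rational $c \in K$, we can therefore find in polynomial time a solution~$m$ that meets the conditions on the groups and has $c(m) \ge c^\top q$.

    We finish as in Carr and Vempala~\cite{CV}.
    Let~$M'$ be the set of solutions that meet the conditions on the groups.
    We have a separation algorithm for the infeasible system
    \[
        c \in K, \qquad c(m) \le c^\top q - 1 \quad\text{for all } m \in M'.
    \]
    The ellipsoid method~\cite{GLS} finds polynomially many members of~$M'$ for which the system is already infeasible.
    Since~$K$ is a cone, Lemma~\ref{lem:minimax} applies to these members.
    A linear program of polynomial size then gives the lottery.
\end{proof}

\subsection{Group-Fair Matching for Edges}
By the example in Section~\ref{sec:framework}, we may take $\kappa = 1$ for matchings.
Theorems~\ref{thm:quotas} and~\ref{thm:individual} then read as follows.

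\begin{corollary} \label{cor:matching}
    Consider a lottery over the matchings or $b$-matchings of any graph, or over the independent sets of a claw-free graph.
    For any number of groups, each of the following can be achieved by a lottery.
    \begin{enumerate}[label=(\roman*)]
        \item Every outcome has exactly $(\floor{p(G_i)} - 2)^+$ members of each group, and the selection probabilities outside the groups are unchanged.
        \item For given sizes in $[0,1]$, every outcome~$m$ has $s_i(m) > s_i(p) - 4$ for all~$i$, and the selection probabilities outside the groups are unchanged.
        \item Every element keeps a fraction $1-\epsilon$ of its selection probability, and in every outcome all groups are within $30\ceil{1/\epsilon}$ of their shares.
    \end{enumerate}
\end{corollary}

In particular, every partition of the edges of a graph~$G$ has a matching with at least $\floor{|G_i|/\chi'_f(G)} - 2$ edges from each part~$G_i$.
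The constant~$2$ cannot be replaced by~$0$, as a cycle on four vertices, partitioned into its two perfect matchings, shows.

It is essential that the groups are disjoint.
Take~$t$ disjoint cycles of length $2t \ge 4$, with all selection probabilities equal to~$1/2$.
Let the two perfect matchings of each cycle be groups, and let the set of all edges be one more group.
A matching that misses one of the small groups falls short there by~$t/2$.
Any other matching has at most $t-1$ edges in each cycle, and falls short by at least~$t$ on the large group.

\section{Group-Fair Independent Set} \label{sec:lower}
We now show that, for independent sets, a small leaf number is also necessary.
Let $\sigma(G)$ be the shortfall of the system of independent sets of~$G$.

Suppose that $\lambda(G) \ge 1$.
Choose an induced bipartite subgraph~$H$ and a connected set~$W$ that has $\lambda(G)$ neighbors in~$H$.
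Name the sides~$X$ and~$Y$ of~$H$ so that the set~$L$ of neighbors of~$W$ in~$Y$ has size at least $\lambda(G)/2$.
We call $(H,W,L)$ a \emph{witness}, and fix a vertex $v_0 \in W \cap X$.
Since~$W$ is connected, an independent set that contains~$v_0$ and covers all edges inside~$W$ contains all of $W \cap X$.
Every vertex of~$L$ has a neighbor in $W \cap X$, so such a set is disjoint from~$L$.

\begin{theorem} \label{thm:graphs}
    Every graph~$G$ satisfies
    \[
        \tfrac12\lambda(G) \le \sigma(G) \le 8\lambda(G) + 9.
    \]
    The lower bound holds even if only one group is allowed.
\end{theorem}
\begin{proof}
    The upper bound follows from Theorem~\ref{thm:quotas}.
    For the lower bound, we may assume that $\lambda(G) \ge 1$.
    Take a witness, and let~$L$ be the only group.
    Consider the lottery that draws~$X$ with probability $\theta \in (0,1)$ and~$Y$ otherwise.
    The share of~$L$ is $(1-\theta)|L|$.

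    Suppose that a second lottery preserves the selection probabilities outside~$L$.
    The two endpoints of an edge inside~$W$ are never selected together, and their probabilities sum to one.
    Hence every outcome covers every such edge.
    Some outcome contains~$v_0$, and this outcome is disjoint from~$L$.
    Thus $\sigma(G) \ge (1-\theta)|L|$, and we let~$\theta$ tend to zero.
\end{proof}

So, in every graph with an edge, protecting any number of groups costs at most a constant factor more than protecting one.
For classes of graphs, the leaf number remains the obstruction even if we give up all individual guarantees and ask for a single independent set.

\begin{theorem} \label{thm:classes}
    Let~$\mathcal C$ be a hereditary class of graphs that is closed under disjoint union.
    Then the following conditions are equivalent.
    \begin{enumerate}[label=(\roman*)]
        \item The leaf number is bounded on~$\mathcal C$.
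        \item The shortfall is bounded on~$\mathcal C$.
        \item For every $\epsilon \in (0,1)$ there is a constant~$C$ such that, for all $G \in \mathcal C$ and all groups, some lottery selects each vertex with probability at least $(1-\epsilon)p_U$ and has $\bigl|\,|m \cap G_i| - p_U|G_i|\,\bigr| \le C$ for all outcomes~$m$ and all~$i$.
        \item There is a constant $C \ge 0$ such that every vertex partition of every $G \in \mathcal C$ has an independent set with at least $|G_i|/\chi(G) - C$ vertices from each part~$G_i$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    Conditions~(i) and~(ii) are equivalent by Theorem~\ref{thm:graphs}.

    $\text{(i)} \implies \text{(iii)}$:
    Apply Theorem~\ref{thm:individual} to a lottery that selects every vertex with probability~$p_U$.

    $\text{(iii)} \implies \text{(iv)}$:
    Take any outcome for $\epsilon = 1/2$, and use $p_U = 1/\chi_f(G) \ge 1/\chi(G)$.

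    $\text{(iv)} \implies \text{(i)}$:
    Let $G \in \mathcal C$ have a witness $(H,W,L)$, and let~$e$ be the number of edges inside~$W$.
    Take $N > 4Ce + 2C$ disjoint copies of~$H$.
    This graph belongs to~$\mathcal C$ and has chromatic number two.
    Let each copy of~$L$ be a part, and for each vertex of~$H$ outside~$L$, let its~$N$ copies form a part.
    Let~$m$ be the independent set given by~(iv).

    For an edge inside~$W$, the set~$m$ contains at least $N/2 - C$ copies of either endpoint.
    It therefore fails to cover at most~$2C$ copies of this edge.
    As $N/2 - C > 2Ce$, there is a copy of~$H$ in which~$m$ contains~$v_0$ and covers all edges inside~$W$.
    The corresponding copy of~$L$ is disjoint from~$m$.
    Hence $C \ge |L|/2$, which gives $\lambda(G) \le 4C$.
\end{proof}

\begin{corollary} \label{cor:claw}
    Let~$F$ be a connected graph.
    The class of $F$-free graphs satisfies the conditions of Theorem~\ref{thm:classes} if and only if~$F$ is an induced subgraph of the claw.
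\end{corollary}
\begin{proof}
    The class is hereditary and closed under disjoint union.
    If~$F$ is an induced subgraph of the claw, then $F$-free graphs are claw-free and have leaf number at most two.
    Otherwise, either~$F$ is not a star, and the class contains all stars, or~$F$ is a star with at least four leaves, and the class contains all trees of maximum degree three.
    In both cases the leaf number is unbounded.
\end{proof}

Finally, the bound $\bigO(\lambda/\epsilon)$ of Theorem~\ref{thm:individual} is optimal in both parameters at once, already for one group and uniform selection probabilities.

\begin{theorem} \label{thm:tradeoff}
    Let $\lambda \ge 2$ and $0 < \epsilon \le 1/10$.
    There are a tree with leaf number~$\lambda$ and a group~$G_1$ with the following property.
    Every lottery that selects each vertex with probability at least $(1-\epsilon)p_U$ has an outcome~$m$ with
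    \[
        |m \cap G_1| < p_U|G_1| - \frac{\lambda}{4}\floor*{\frac{1}{10\epsilon}}.
    \]
\end{theorem}
\begin{proof}
    Let $t \coloneqq \floor{1/(10\epsilon)} \ge 1$.
    Take a center~$o$ and~$\lambda$ paths on~$2t$ vertices each, called legs, and join~$o$ to one end of every leg.
    This tree has leaf number~$\lambda$ and $p_U = 1/2$.
    Let~$G_1$ consist of the $\lambda t$ vertices at odd distance from~$o$.
    Suppose that a lottery has the stated selection probabilities, and that all its outcomes have at least $\lambda t/4$ members of~$G_1$.

    An independent set has at most~$t$ vertices in each leg.
    If it contains~$o$, then it has~$t$ vertices in a leg only if these are the vertices at even distance from~$o$.
    Every outcome meets~$G_1$ in at least $\lambda/4$ legs.
    So an outcome containing~$o$ has at most $\lambda t - \lambda/4$ vertices in the legs.
    Computing the expected number of selected vertices in the legs gives
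    \[
        (1-\epsilon)\lambda t \le \lambda t - \frac{1-\epsilon}{2}\cdot\frac{\lambda}{4}.
    \]
    Thus $\epsilon \ge 1/(8t+1) > 1/(10t)$, which contradicts the choice of~$t$.
\end{proof}

For $\lambda = 2$, the tree is a path, and hence the line graph of a path.
The order $1/\epsilon$ in Corollary~\ref{cor:matching} is therefore optimal for matchings as well.

\section{Conclusion} \label{sec:conclusion}
For independent sets, we have determined the cost of enforcing the shares of disjoint groups in every outcome.
Up to a constant factor, it is the leaf number of the graph.
Keeping a fraction $1-\epsilon$ of every individual guarantee multiplies this cost by $1/\epsilon$ in the worst case.

Three questions remain.
First, we do not know whether the constant~$2$ in Corollary~\ref{cor:matching}(i) can be lowered to~$1$ for matchings in general graphs, or for claw-free graphs.
Second, our algorithm needs a constant number of groups, and it is open whether the same bounds can be reached efficiently without this assumption.
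Third, our lower bound applies to conflict graphs only.
It would be interesting to know whether, in every independence system, the shortfall for many groups is bounded in terms of the shortfall for one.

\end{document}
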